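# The Price of Coverage: Worst-Case Guarantees Beyond $1-1/e$ Break the Multi-Response Variance Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-response training keeps $K$ of $n$ sampled responses per prompt. Amin et al. give two guarantees for this step: random selection divides gradient variance by $K$, and the greedy selector GRADES attains a $1-1/e$ fraction of the best facility-location coverage. We study how far the two can be combined, in the worst case over generators, fixed similarity kernels and gradients of norm at most one. GRADES can lose the whole variance reduction: on an explicit instance with a polynomial-size pool, it is exactly unbiased, yet with high probability takes all $K$ responses from one random mode. Any selector that guarantees the ratio $1-1/e+\gamma$ without knowing the generator has worst-case variance at least $e\gamma-O((K/n)^{1/6})$, whatever its running time. For selectors that know the generator, the optimal variance is exactly $e\gamma$ in the limit of large pools, vanishing additive error and large $K$. Finally, a convex selector that does not know the generator attains the ratio $1-1/e$ up to additive error $O(\varepsilon)$, with variance $O(\varepsilon^{-4}\log^2(n/\varepsilon)/K)$.

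## 1 Introduction

Post-training pipelines often generate more responses than they can afford to train on. If twenty solutions to a programming task are available and four can be kept, it seems sensible to keep the four that best represent the rest. Such a choice makes the retained responses dependent, and an average of dependent responses need not concentrate.

Amin, Ahrabian, Yin and Khanna [1] analyze both sides of this choice for multi-response training (MRT). Their variance–budget law rests on a response-level variance that falls as $1/K$, which holds under Random-$K$-of-$N$ selection (RKoN). Their selector GRADES has a $1-1/e$ coverage guarantee. They connect coverage to variance through an additional modeling assumption, which they note can fail.

Our starting observation is that high coverage can require *coordination*. A pool may contain many excellent sets of responses that cover poorly when mixed. A selector that insists on high coverage must commit to one of them, and that single random decision moves all $K$ gradients together.

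This raises three questions. *Does* GRADES keep the variance law? *How much* variance does a better coverage guarantee cost? *Which* selector gives the best guarantee compatible with vanishing variance? For gradients of norm at most one, our contributions are as follows.

1. **A mode lottery caused by diversity selection.** On an explicit instance with $n$ polynomial in $K$, GRADES has variance close to $1$, while RKoN has variance at most $1/K$ (Theorem 3.1).

2. **An unconditional barrier at $1-1/e$.** A selector that does not know the generator and guarantees $1-1/e+\gamma$ has worst-case variance at least $e\gamma-O((K/n)^{1/6})$. On exponentially large pools, the barrier also holds for selectors that know the generator (Theorem 4.1).

3. **The exact price of coverage.** For selectors that know the generator, variance $e\gamma$ is attainable up to terms that vanish for large $K$ and much larger $n$ (Theorem 4.2).

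4. **A selector at the threshold.** Without knowing the generator, one can attain $1-1/e$ up to any fixed additive error, with variance $O(\log^2 n/K)$. When $n/K\to\infty$ and $\log n=o(\sqrt K)$, a variant matches the lower bound for higher ratios within an asymptotic factor of two (Theorem 5.1 and Corollary 5.2).

The constant in the GRADES guarantee therefore cannot be raised, even by exhaustive search, without giving up the variance law in the worst case.

**Related Work.** The ratio $1-1/e$ [2] is known to be optimal under limits on queries [3] or computation [4]. Our barrier assumes neither. The closest work concerns stability under changes to the input. Greedy algorithms can have sensitivity $\Omega(K)$ [5], and the best ratio for coverage functions with constant recourse is $3/4$ [6]. These notions let an algorithm make a global random commitment for free. Variance charges for that commitment, and the threshold is different. Appendix A gives further credits.

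## 2 Response Selection

Fix a prompt and a finite response set $\mathcal Y$. A *generator* $q$ produces an i.i.d. pool $y_1,\dots,y_n$, with $n\ge2$. A *selector* returns a possibly random set $S\subseteq[n]$ of size $K$. For a gradient map $g$ with $\|g\|\le1$, write

$$\hat g=\frac1K\sum_{j\in S}g(y_j),\qquad V=\operatorname{Tr}\operatorname{Cov}(\hat g).$$

The covariance is over the pool and the selector's randomness, as in [1]. RKoN has $V\le1/K$, and every selector has $V\le1$.

**Coverage.** For a fixed *affinity* $A:\mathcal Y^2\to[0,1]$, define

$$F(S)=\frac1n\sum_{i=1}^n\max_{j\in S}A(y_i,y_j),\qquad F^\star_K=\max_{|S|=K}F(S).$$

A *cosine affinity* is the Gram kernel of nonnegative unit vectors. By GRADES we mean greedy maximization of $F$ on the whole pool, with ties broken by index. This is the selector of [1] with constant rewards or with quality exponent zero. Fixed quality weights can be absorbed into $A$. Our upper bounds do not treat weights renormalized within each pool.

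**Guarantees and information.** A selector is *$(a,\varepsilon)$-covering* if

$$\mathbb E F(S)\ge a\,\mathbb E F_K^\star-\varepsilon\quad\text{for every generator }q.$$

It is *generator-aware* if it may depend on $q$, and *generator-free* otherwise. Our lower bounds allow it to know $A$ and $g$. The selectors we construct never use $g$.

## 3 Does GRADES Keep the Variance Law? A Lottery Among Modes

If similarity equals one within modes and a smaller constant between them, GRADES visits every mode in the pool before repeating one [1]. One might expect similar behavior whenever the kernel separates the modes. The opposite can happen.

**Theorem 3.1 (Unbiased mode collapse).** *Let $K\ge2$, let $p\ge\max(K,3)$ be prime, let $0<\eta<1$, and let $n\ge192p^7\log(2p^5/\eta)$. There is an instance with $p^4$ equally likely modes, orthonormal mode gradients and a cosine affinity such that:*

1. *every within-mode similarity exceeds every between-mode similarity;*
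2. *GRADES is unbiased for the generator;*
3. *with probability at least $1-\eta$, all $K$ retained responses lie in one mode.*

*Consequently $V\ge1-\eta-p^{-4}$.*

In this instance, responses of one mode cover disjoint parts of the other modes, while responses of different modes overlap. After the first pick, the least redundant response always lies in the same mode. GRADES then has nearly $K$ times the mean squared error of RKoN, and no measurement of bias would reveal it.

## 4 How Much Variance Does Coverage Cost? A Linear Frontier

The next result applies to every selector with a better guarantee than GRADES.

**Theorem 4.1 (Coverage–variance barrier).** *For integers $M\ge32$ and $K\ge2$, there are a cosine affinity and a gradient map with the following property. Let $n\ge M^6K$ and $0<\gamma\le1/e$. For every $(1-1/e+\gamma,\,M^{-3})$-covering selector, some generator gives*

$$V\ge\begin{cases}e(\gamma-6/M)&\text{if the selector is generator-free},\\[2pt] e(\gamma-6/M)-4M^{-1/(2K)}&\text{if it is generator-aware}.\end{cases}$$

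For fixed $\gamma$, the first bound gives a constant variance floor with a pool linear in $K$. The second is informative when $M$ is exponential in $K$. Neither depends on running time.

The slope $e$ is optimal for generator-aware selectors.

**Theorem 4.2 (Attaining the frontier).** *For every affinity, every $n\ge K\ge2$ and every $\rho\in[0,1]$, there is a generator-aware selector that is*

$$\Big(1-\frac{1-\rho}{e}-\frac1{\sqrt K},\ \ 4\sqrt{\frac{K\log(2n)}n}\Big)\text{-covering}$$

*and has $V\le\rho+9/K$ for every $q$ and $g$.*

**Putting the bounds together.** Consider the least worst-case variance of a generator-aware $(1-1/e+\gamma,\varepsilon)$-covering selector, maximized over affinities. Take its limit superior as $n\to\infty$, then let $\varepsilon\downarrow0$, and call the result $V_K(\gamma)$. Then

$$e\gamma\ \le\ V_K(\gamma)\ \le\ e\gamma+\frac e{\sqrt K}+\frac9K .$$

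For the lower bound, let $M\to\infty$. For the upper bound, take $\rho=e(\gamma+K^{-1/2})$, or use an exact maximizer if this exceeds one.

**Remark 4.3 (Effect on the empirical loss).** In Theorems 3.1 and 4.1, each $g(y)$ is zero or a coordinate vector. For a uniform sign vector $\sigma$, we have $\mathbb E_\sigma\operatorname{Var}\langle\sigma,\hat g\rangle=V$. Hence, for some $\sigma$, the loss $\ell=B(1+\langle\sigma,g\rangle)/2\in[0,B]$ has a retained average with variance at least $B^2V/4$. With $N_p$ prompts sharing the generator, the across-prompt variance is zero, yet the MRT empirical loss has variance at least $B^2V/(4N_p)$. Thus the $1/(N_pK)$ term in [1, Lemma 3.1], proved for conditionally independent responses, does not extend to these selectors.

## 5 Which Selector Reaches the Threshold? Bounded-Influence Selection

Theorem 4.2 uses the generator and the law of an exact maximizer. We now remove both requirements at the ratio $1-1/e$. The obstacle is that one rare candidate may cover much of the pool, so its presence can redirect all the other picks. We limit its influence with a logarithmic score and still retain it with high probability.

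Fix $0<\varepsilon\le1/10$, and put $\Lambda=\log(n/\varepsilon)$ and $\lambda=\varepsilon/\Lambda$. Define

$$m_0(z)=\begin{cases}ze^{-z}&z\le1,\\ 1/e&z\ge1,\end{cases}\qquad m(z)=m_0(z)+\lambda z,\qquad h(z)=\int_0^z m .$$

**The selector.**

1. *Form cells.* For each $i$, cut $[0,1)$ at the values $A(y_i,y_j)$, $j\in[n]$. A cell $c=(i,I)$ consists of $i$ and one resulting interval, and has mass $\nu_c=K|I|/n$. Let $N_j$ be the set of cells $(i,I)$ with $I\subseteq[0,A(y_i,y_j))$. The total mass is $K$, and $KF(S)=\nu(\bigcup_{j\in S}N_j)$.

2. *Draw weights.* Independently, let $v_i=1$ with probability $1-\varepsilon$, and otherwise let $v_i$ be uniform on $(0,1)$. Put $w_i=v_i^2$, and $\omega_c=w_i\nu_c$ for $c=(i,I)$.

3. *Solve a convex program.* With
$$d_j=\sum_{c\in N_j}\omega_ce^{-z_c},\qquad s_j=\frac{\log(1+\varepsilon d_j)}\varepsilon,$$
minimize over the real variables $(z_c)$ and $\tau$ the function
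$$\Psi=K\Big((1-\varepsilon)\tau+\frac{\varepsilon\tau^2}2\Big)+\sum_c\omega_ch(z_c)+\lambda\sum_jw_j\log\big(1+e^{(s_j-\tau)/\lambda}\big).$$
At the minimizer, set $\sigma_j=(1+e^{-(s_j-\tau)/\lambda})^{-1}$ and $x_j=w_j\sigma_j$.

4. *Round.* Put $X=\sum_jx_j$ and $\psi=(K-X)/(n-X)$. Draw $S$ from a projection determinantal process with inclusion probabilities $\tilde x_j=x_j+\psi(1-x_j)$ (Lemma B.1).

The program is strongly convex and has $O(n^2)$ variables. The proof shows that $X\le K$, so the last step is well defined.

**Theorem 5.1 (Coverage with a near-$1/K$ law).** *For every affinity and $1\le K\le K'\le n$, this generator-free selector satisfies, on every pool,*

$$\mathbb E F(S)\ge(1-e^{-K/K'})F^\star_{K'}-11\varepsilon .$$

*In particular, it is $(1-1/e,11\varepsilon)$-covering. For every $q$ and $g$,*

$$V\le\frac{650\log^2(n/\varepsilon)}{\varepsilon^4K}.$$

Higher ratios follow by spending part of the budget on an exact maximizer, with no claim of efficiency.

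**Corollary 5.2 (Beyond the threshold).** *Let $t\in[0,1)$ with $tK$ an integer, and define $\gamma$ by $e\gamma=1-(1-t)e^t$. For every affinity there is a generator-free $(1-1/e+\gamma,11\varepsilon)$-covering selector such that, for every $q$ and $g$,*

$$\sqrt V\le t+\frac{26\Lambda}{\varepsilon^2\sqrt K}\le\sqrt{2e\gamma}+\frac{26\Lambda}{\varepsilon^2\sqrt K}.$$

**Key Takeaway.** Fix $\gamma\in(0,1/e]$ and $M\ge\max(32,12/\gamma)$, and allow additive error $M^{-3}$. Let $K\to\infty$ with $n\ge M^6K$ and $\log n=o(\sqrt K)$. A generator-free selector can guarantee $1-1/e$ with $V\to0$. Every generator-free selector that guarantees $1-1/e+\gamma$ has worst-case variance at least $e\gamma/2$.

## 6 Conclusion

Coverage guarantees, with small additive error, are compatible with vanishing variance up to the ratio $1-1/e$. Above it, the worst-case variance grows linearly in the excess ratio and does not vanish with $K$. GRADES attains the threshold ratio but can lose all of the variance reduction, which a different selector largely retains for large $K$.

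These are worst-case statements with large constants, and they do not predict behavior on a particular dataset with small $K$. For generator-free selectors, it remains open whether the additive error and logarithms in Theorem 5.1, or the factor two in Corollary 5.2, can be removed.

## A Extended Related Work

**Stability.** Sensitivity [5, 7] compares output distributions on neighboring inputs. An algorithm that ignores its input and tosses a coin between two disjoint solutions has zero sensitivity and can have constant variance. Conversely, high sensitivity on rare pools need not cause high variance. The need to stay accurate when a few valuable elements appear is the addition-robustness problem of [6], and Theorem 5.1 faces a version of it.

**Constructions.** The graph in Theorem 3.1 is the classical symplectic antipodal cover of a complete graph; see [8]. Theorem 4.1 uses the product partition system behind Feige's hardness result [4], whose loss under mixing is a symmetry gap in the sense of Vondrák [9]. Topological arguments that force an algorithm to hesitate between outputs appear in work on replicability [10].

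**Algorithms.** Theorem 4.2 uses the correlation-gap inequality [11]. Theorem 5.1 builds on the concave Poisson relaxation of coverage [12] and on regularization for stable covering algorithms [13]. Its limit on each candidate's influence resembles the spending restriction of [14].

## B Theoretical Appendix

### B.1 Preliminaries and Tools

We use the following standard results.

- **Chernoff bound** [15]. A binomial $Z$ with mean $\mu$ has $\mathbb P(|Z-\mu|>\kappa\mu)\le2e^{-\kappa^2\mu/3}$ for $0<\kappa\le1$.
- **Maximal inequality** [15]. If $L$ centered variables are sub-Gaussian with variance proxy $1/(4n)$, their maximum has mean at most $\sqrt{\log L/(2n)}$. A centered sum of at most $n$ independent $[0,1/n]$-valued variables has this proxy.
- **Efron–Stein inequality** [15, Theorem 3.1]. If $\Phi$ is a bounded vector-valued function of independent variables and $\Phi_i$ does not depend on the $i$th, then $\operatorname{Tr}\operatorname{Cov}\Phi\le\sum_i\mathbb E\|\Phi-\Phi_i\|^2$.
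- **KKM lemma** [16]. Let $C_1,\dots,C_M$ be closed subsets of the probability simplex in $\mathbb R^M$. If every point $p$ lies in some $C_i$ with $p_i>0$, then the sets have a common point.

**Lemma B.1 (Determinantal rounding).** *If $\tilde x\in[0,1]^n$ has sum $K$, there is a random $K$-set $S$ with inclusion probabilities $\tilde x$ such that, for all $T\subseteq[n]$ and all vectors with $\|g_j\|\le1$,*

$$\mathbb P(S\cap T=\emptyset)\le e^{-\sum_{j\in T}\tilde x_j},\qquad \operatorname{Tr}\operatorname{Cov}\Big(\frac1K\sum_{j\in S}g_j\Big)\le\frac1K .$$

*Proof.* By Horn's theorem [17], $\tilde x$ is the diagonal of an orthogonal projection $\Pi$ of rank $K$. The associated determinantal process [18] has size $K$, with $\mathbb P(T\subseteq S)=\det\Pi_T$ and $\mathbb P(S\cap T=\emptyset)=\det(I-\Pi_T)\le e^{-\operatorname{Tr}\Pi_T}$. Its indicator vector has covariance $\operatorname{diag}(\tilde x)-\Pi\circ\Pi\preceq\operatorname{diag}(\tilde x)$, by the Schur product theorem. ∎

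### B.2 Proof of Theorem 3.1 (Unbiased Mode Collapse)

*Step 1: The instance.* Let $q$ be uniform on $\mathcal Y=\mathbb F_p^4\times\mathbb F_p$. The response $(u,a)$ has mode $u$ and gradient $e_u$. Put

$$[u,u']=u_1u_2'-u_2u_1'+u_3u_4'-u_4u_3' .$$

Join $(u,a)$ and $(u',a')$ when $u\ne u'$ and $a'-a=[u,u']$. Each response has exactly one neighbor in every other mode. Two responses in different modes have at least $p^3-2$ common neighbors. Indeed, $[u-u',u'']=a'-a$ has $p^3$ solutions $u''$, and each solution other than $u,u'$ gives one.

Set $\delta=1/(4p^2)$ and $s=(1-\delta)/(p^4-1)<\delta$. Embed $y=(u,a)$ as the unit vector

$$\sqrt\delta\,e_u+\sqrt s\sum_{\text{edges }f\ni y}e_f .$$

Distinct responses have similarity $\delta$ within a mode, $s$ along an edge, and zero otherwise. This proves item 1.

*Step 2: Unbiasedness.* The maps $(u,a)\mapsto(u+u_0,\ a+a_0+[u_0,u])$ preserve $q$ and all similarities, and act transitively on $\mathcal Y$. GRADES sees only the similarity matrix. The law of a uniformly chosen retained response is therefore invariant under these maps, so it is uniform.

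*Step 3: Marginal gains.* Suppose the responses selected so far form a nonempty set $T$ within one mode, with $|T|<K$. Define

$$\Gamma(y)=\sum_{y'\in\mathcal Y}\Big(A(y',y)-\max_{y''\in T}A(y',y'')\Big)_+ .$$

A repeated response has $\Gamma=0$. A new response of the same mode exists, since $K\le p$. It gains $1-\delta$ on itself and $s$ on each neighbor, so it has $\Gamma=2-2\delta$.

A response of another mode has total similarity $2+(p-2)\delta$. It gains nothing on its common neighbors with a fixed member of $T$. Its value of $\Gamma$ is therefore below $2-2\delta$ by at least

$$s(p^3-2)-p\delta\ge\frac1p\Big(\frac{35}{36}\cdot\frac{25}{27}-\frac14\Big)>\frac{0.65}p .$$

*Step 4: The finite pool.* Put $\kappa=1/(8p)$. By the Chernoff bound, with probability at least $1-\eta$ every response occurs between $(1-\kappa)n/p^5$ and $(1+\kappa)n/p^5$ times. Each actual gain is then within a factor $1\pm\kappa$ of $\Gamma/p^5$. Since $\Gamma\le2$ and $4\kappa<0.65/p$, GRADES stays in its first mode at every step.

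On this event $\|\hat g\|=1$. Step 2 gives $\|\mathbb E\hat g\|^2=p^{-4}$, so $V\ge1-\eta-p^{-4}$. ∎

### B.3 Proof of Theorem 4.1 (Coverage–Variance Barrier)

*Proof strategy.* High coverage forces the selected set to concentrate on a few of $M$ directions. We then find a generator under which no direction is favored on average.

*Step 1: The instance.* The responses are *points* $z\in[K]^M$ and *slices* $(i,a)\in[M]\times[K]$. The slice $(i,a)$ has direction $i$ and contains the points with $z_i=a$. With $s=M^{-2}$, embed a slice as $e_{i,a}$ and a point as

$$s\sum_ie_{i,z_i}+\sqrt{1-Ms^2}\;e_z .$$

A point has similarity $s$ to the slices containing it, zero to other slices, and at most $Ms^2$ to other points.

Let $g(i,a)=e_i$ and $g(z)=0$. Then $\hat g=t$, where $t_i$ is the fraction of retained candidates that are slices of direction $i$. We use generators that are uniform on points and give the slices total probability $\beta\le M^{-3}$.

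*Step 2: Coverage requires concentration.* Let $q_n$ be the empirical law of the pool. Let $U$ be the union of the selected slices, and $D$ the set of selected points. Then

$$F(S)\le s\,q_n(U)+Ms^2+q_n(D)+q_n(\text{slices}).$$

The coordinates of a uniform point are independent, so $q(U)\le1-\prod_i(1-t_i)$. Since $\sum_it_i\le1$,

$$\prod_i(1-t_i)=\frac{\prod_i(1-t_i^2)}{\prod_i(1+t_i)}\ge\frac{1-\|t\|^2}e .$$

There are at most $(eM)^K$ possible sets $U$. The maximal inequality gives

$$\mathbb E[q_n(U)-q(U)]\le\sqrt{K\log(eM)/(2n)}\le0.01/M .$$

By Cauchy–Schwarz, $q_n(D)^2\le K\sum_zq_n(z)^2$. Using $K^{1-M}\le2^{1-M}\le M^{-6}$, we get

$$\mathbb Eq_n(D)\le\sqrt{K/n+K^{1-M}}\le\sqrt2\,M^{-3}.$$

Together these bounds give

$$\mathbb EF(S)\le s\Big(1-\frac{1-\mathbb E\|t\|^2}e+\frac{3.5}M\Big).$$

Suppose the generator satisfies

$$\mathbb EF_K^\star\ge s(1-1/M).\tag{1}$$

The covering guarantee then gives $\mathbb EF(S)\ge s(1-1/e+\gamma-2/M)$. Since $\|\mathbb Et\|^2\le\max_i\mathbb Et_i$, we conclude that

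$$V\ge e(\gamma-5.5/M)-\max_i\mathbb Et_i.\tag{2}$$

*Step 3: Generator-free selectors.* For a probability vector $p\in\mathbb R^M$, give the slice $(i,a)$ probability $M^{-3}p_i/K$.

Some direction has $p_i\ge1/M$. Select one copy of each of its slices present in the pool. Given that a candidate is a point, its slice in that direction is absent with probability at most $e^{-(n-1)/(M^4K)}\le e^{-M^2/2}$. Thus $\mathbb EF_K^\star\ge s(1-M^{-3})(1-e^{-M^2/2})$, and (1) holds for every $p$.

The selector does not depend on $p$, so $f_i(p)=\mathbb E_pt_i$ is a polynomial in $p$. It vanishes when $p_i=0$. Hence $\max_if_i(p)$ is attained at an index with $p_i>0$. Apply the KKM lemma to $C_i=\{p:f_i(p)=\max_kf_k(p)\}$. At a common point all the $f_i$ are equal, so each is at most $1/M$. Now (2) gives $V\ge e(\gamma-6/M)$.

*Step 4: Generator-aware selectors.* Put $\eta=4M^{-1/(2K)}$. We may assume $\eta\le1$, since otherwise the claim is vacuous. Give every slice probability $\eta/n$, so that $\beta\le M^{-5}$. The pool contains on average $\eta K$ slices of each direction. Hence $\mathbb Et_i\le\eta$ for every selector.

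To check (1), extend the pool to an infinite i.i.d. sequence and inspect its first $N\sim\operatorname{Poisson}(n/2)$ terms. The slice counts are independent Poisson variables with mean $\eta/2$. Each direction has all its slices present with probability at least $(\eta/4)^K=M^{-1/2}$, independently of the others. Also $\mathbb P(N>n)\le2/n$ by Chebyshev's inequality. A complete direction covers every point, so

$$\mathbb EF_K^\star\ge s\big(1-\beta-e^{-\sqrt M}-2/n\big)\ge s(1-1/M).$$

The claim follows from (2). ∎

### B.4 Proof of Theorem 4.2 (Attaining the Frontier)

*Step 1: The selector.* Let $S^\star$ be a uniformly random maximizer of $F$ among $K$-sets. On the support of $q$, define

$$r(y)=\mathbb P(1\in S^\star\mid y_1=y),\qquad\mu(y)=\frac nK\,q(y)r(y).$$

By exchangeability, $\mu$ is the law of a uniformly chosen response in $S^\star$.

Mark each candidate $j$ independently with probability $r(y_j)$. The number $N$ of marks is $\operatorname{Binomial}(n,K/n)$. Given the marked indices, their responses are i.i.d. from $\mu$. Let $S_0$ consist of the first $N'=\min(N,K)$ marked candidates, padded arbitrarily to size $K$. Output $S^\star$ with probability $\rho$, and $S_0$ otherwise.

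*Step 2: Variance.* Put $\bar g=\mathbb E_\mu g$. Under $S^\star$, the average $\hat g$ has mean $\bar g$ and variance at most one. Under $S_0$, it can be coupled to within $2(K-N')/K$ of an average over $K$ independent draws from $\mu$. Since $\mathbb E(K-N')^2\le\operatorname{Var}N\le K$, its $L^2$ distance from $\bar g$ is at most $3/\sqrt K$. Hence

$$V\le\mathbb E\|\hat g-\bar g\|^2\le\rho+9/K.$$

*Step 3: Coverage.* Write $F_q(T)=\sum_yq(y)\max_{j\in T}A(y,y_j)$. Fix $y$ and $a\in[0,1)$, and put $H=\{y':A(y,y')>a\}$ and $u=\mu(H)$. The set $S^\star$ contains a response in $H$ with probability at most $\min(1,Ku)$. By concavity in $N'$, the set $S_0$ does so with probability at least

$$\mathbb E\big[1-(1-u)^{N'}\big]\ge\frac{\mathbb EN'}K\big(1-(1-u)^K\big)\ge\Big(1-\frac1{\sqrt K}\Big)\Big(1-\frac1e\Big)\min(1,Ku).$$

Integrating over $a$ and $y$ gives $\mathbb EF_q(S_0)\ge(1-K^{-1/2})(1-1/e)\,\mathbb EF_q(S^\star)$.

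Finally, fix a $K$-set $T$ and condition on its responses. The indices in $T$ contribute at most $K/n$ to $|F(T)-F_q(T)|$. The others contribute a centered sum with variance proxy $1/(4n)$. Therefore

$$\mathbb E\max_{|T|=K}|F(T)-F_q(T)|\le\frac Kn+\sqrt{\frac{\log(2n^K)}{2n}}\le2\sqrt{\frac{K\log(2n)}n}.$$

Apply this to both $S_0$ and $S^\star$, and mix with weights $1-\rho$ and $\rho$. ∎

### B.5 Proof of Theorem 5.1 (Coverage with a Near-$1/K$ Law)

*Proof strategy.* The optimality conditions give the coverage bound. Differentiating them shows that $(\sqrt{x_j})_j$ is a Lipschitz function of $(v_i)_i$. Sending $v_i$ to zero erases candidate $i$, so this derivative bound controls the Efron–Stein sum.

*Step 1: Optimality conditions.* Each $s_j$ is a positive multiple of a log-sum-exp function of $z$, and $h$ is $C^2$ with $h''\ge\lambda$. Hence $\Psi$ is $C^2$ and strongly convex. Write $\pi_c=e^{-z_c}$ and

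$$p_{jc}=\frac{\mathbf 1\{c\in N_j\}\,\omega_c\pi_c}{1+\varepsilon d_j}.$$

The unique minimizer satisfies

$$\omega_cm(z_c)=\sum_jx_jp_{jc},\qquad X=K(1-\varepsilon+\varepsilon\tau).\tag{3}$$

The first equation gives $z_c\ge0$ and $m_0(z_c)e^{z_c}\le\sum_{j:c\in N_j}x_j\le n$. The function $m_0(z)e^z$ equals $z$ on $[0,1]$ and $e^{z-1}\ge z$ thereafter. Therefore

$$0\le z_c\le\Lambda,\qquad z_c\le\sum_{j:c\in N_j}x_j.\tag{4}$$

In particular, $\lambda z_c\le\varepsilon$.

*Step 2: The threshold.* We claim that

$$\tau<1,\qquad\sum_c\omega_cm_0(z_c)\ge K(\tau_+-5\varepsilon).\tag{5}$$

This is immediate if $\tau\le2\varepsilon$. Otherwise put $\bar\tau=\min(\tau,1)$. Summing (3) over cells gives

$$\sum_c\omega_cm(z_c)=\sum_jx_j\frac{1-e^{-\varepsilon s_j}}\varepsilon .$$

Candidates with $s_j\le\tau-\varepsilon$ have total $x$-mass at most $ne^{-\Lambda}=\varepsilon$. Since $X\ge K(1-\varepsilon)$, the others have mass at least $K(1-2\varepsilon)$. For each of them the displayed fraction is at least $\bar\tau-2\varepsilon$. The sum is thus at least $K(\bar\tau-4\varepsilon)$.

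It follows that $K/e\ge\sum_c\omega_cm_0(z_c)\ge K(\bar\tau-5\varepsilon)$. This forces $\bar\tau<1$ and proves (5). By (3), $X\le K$, and so $0\le\psi\le K/n$.

*Step 3: Coverage.* Put $\kappa=K/K'$. For all $z\ge0$ and $b\in[0,1]$,

$$m_0(z)+(1-b)e^{-z}\le e^{-b}.\tag{6}$$

For $z\le1$, this is $1+z-b\le e^{z-b}$. For $z\ge1$, the left side is nonincreasing.

Fix an optimal $K'$-set, and let $S^\circ$ consist of its members with $w_j=1$. Put

$$U=\bigcup_{j\in S^\circ}N_j,\qquad R=\{j\in S^\circ:s_j\ge\tau+\varepsilon\}.$$

Let $P_c$ be the probability, given the weights, that $S$ covers $c$. We claim that

$$P_c\ge m_0(z_c)+(1-e^{-\kappa})\mathbf 1\{c\in U\}-\kappa\pi_c\,\#\{j\in S^\circ\setminus R:c\in N_j\}-\varepsilon.\tag{7}$$

If $c\in N_j$ for some $j\in R$, then $P_c\ge x_j\ge1-\varepsilon$. This suffices because $m_0\le1/e\le e^{-\kappa}$. For other cells, Lemma B.1 and (4) give $P_c\ge1-\pi_c$. Then (7) follows from (6), with $b=\kappa$ if $c\in U$ and $b=0$ otherwise.

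For $j\in S^\circ\setminus R$ we have $s_j<\tau+\varepsilon\le1.1$, so

$$d_j=\frac{e^{\varepsilon s_j}-1}\varepsilon\le s_j+\varepsilon s_j^2\le\tau_++3\varepsilon.$$

Multiply (7) by $\omega_c\le\nu_c$ and sum. Using (5) and $\kappa|S^\circ|\le K$, we obtain

$$K\,\mathbb E[F(S)\mid w]\ge(1-e^{-\kappa})\,\omega(U)-9\varepsilon K .$$

A cell covered by the optimal set lies in $U$ and has $\omega_c=\nu_c$ with probability at least $1-2\varepsilon$. So $\mathbb E\,\omega(U)\ge(1-2\varepsilon)KF^\star_{K'}$, which proves the coverage bound.

*Step 4: Dependence on the weights.* Fix the pool. By the implicit function theorem, the minimizer is $C^1$ in the positive weights. At a point $v\in(0,1]^n$, differentiate in a direction $\dot v$. Put $\xi_i=\dot w_i/w_i$ and

$$Q^2=\sum_iw_i\xi_i^2=4\|\dot v\|^2 .$$

For $c=(i,I)$, write $\xi_c=\xi_i$ and $r_c=\xi_c-\dot z_c$. Abbreviate $m(z_c)$ and $m'(z_c)$ as $m_c$ and $m_c'$. Then

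$$\dot s_j=\sum_cp_{jc}r_c,\qquad\dot p_{jc}=p_{jc}(r_c-\varepsilon\dot s_j).$$

Since $\sum_cp_{jc}\le1/\varepsilon$, Cauchy–Schwarz gives

$$\varepsilon\dot s_j^2\le\sum_cp_{jc}r_c^2.\tag{8}$$

Differentiate the first equation of (3), multiply by $r_c$, and sum over cells. By (8),

$$\begin{aligned}\sum_c\omega_c(m_c+m_c')\xi_cr_c-\sum_c\omega_cm_c'r_c^2&=\sum_j\dot x_j\dot s_j+\sum_jx_j\Big(\sum_cp_{jc}r_c^2-\varepsilon\dot s_j^2\Big)\\&\ge\sum_j\dot x_j\dot s_j.\end{aligned}\tag{9}$$

Next, $\dot x_j=x_j\xi_j+b_j$, where $b_j=x_j(1-\sigma_j)(\dot s_j-\dot\tau)/\lambda$. Thus $b_j(\dot s_j-\dot\tau)\ge\lambda b_j^2/x_j$. The second equation of (3) gives $\sum_jb_j=\varepsilon K\dot\tau-\sum_jx_j\xi_j$. Define

$$\mathcal E=\lambda\sum_c\omega_cr_c^2+\lambda\sum_j\frac{b_j^2}{x_j}+\varepsilon K\dot\tau^2 .$$

Substituting into (9) and using $m_c'\ge\lambda$ yields

$$\mathcal E\le\sum_c\omega_c(m_c+m_c')\xi_cr_c-\sum_jx_j\xi_j\dot s_j+\dot\tau\sum_jx_j\xi_j .$$

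We bound the three terms by Cauchy–Schwarz.

- We have $0\le m_c+m'_c\le2$ and $\sum_c\omega_c\xi_c^2=(K/n)Q^2$. The first term is at most $2Q\sqrt{\mathcal E/\lambda}$.
- By (8), (3) and $m_c\le1$, we have $\sum_jx_j\dot s_j^2\le\mathcal E/(\varepsilon\lambda)$. Since $x_j\le w_j$, the second term is at most $Q\sqrt{\mathcal E/(\varepsilon\lambda)}$.
- Since $X\le K$, the third term is at most $|\dot\tau|\sqrt K\,Q\le Q\sqrt{\mathcal E/\varepsilon}$.

Each bound is at most $Q\sqrt{\mathcal E/(\varepsilon\lambda)}$, so $\mathcal E\le9Q^2/(\varepsilon\lambda)$. Consequently

$$\sum_j\frac{\dot x_j^2}{x_j}\le2Q^2+\frac{2\mathcal E}\lambda\le\frac{80\Lambda^2}{\varepsilon^3}\|\dot v\|^2.\tag{10}$$

*Step 5: The conditional mean.* Let $\Phi=K^{-1}\sum_j\tilde x_jg(y_j)$ be the mean of $\hat g$ given the pool and weights. Differentiation gives

$$\dot\Phi=\frac{1-\psi}K\sum_j\dot x_j\big(g(y_j)-g_0\big),\qquad g_0=\frac{\sum_j(1-x_j)g(y_j)}{n-X}.$$

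The Jacobian of $\Phi$ in $v$ is therefore a product of two matrices. One has columns $(1-\psi)\sqrt{x_j}\,(g(y_j)-g_0)/K$, and squared Frobenius norm at most $4/K$. The other maps $\dot v$ to $(\dot x_j/\sqrt{x_j})_j$, and (10) bounds its operator norm. Hence

$$\sum_i\|\partial_{v_i}\Phi\|^2\le\frac{320\Lambda^2}{\varepsilon^3K}.\tag{11}$$

*Step 6: Erasing a candidate.* Let $v_i\downarrow0$ with everything else fixed. By (3)–(5), the minimizers stay in a compact set, and every limit point minimizes $\Psi$ with $w_i=0$.

That function involves neither the cells of $i$ nor the term $j=i$, and it is strongly convex in the remaining variables. It depends on $y_i$ only through extra cuts in the other candidates' intervals. By convexity of $e^{-z}$ and strict convexity of $h$, the two parts of a cell split by such a cut receive the same $z$. These cuts therefore have no effect.

Thus $x_i\to0$, and the other $x_j$ have limits that do not depend on $y_i$. The limit of $\Phi$ has the form $\Phi_i+\psi_i\,g(y_i)/K$, where $\Phi_i$ does not depend on $(y_i,v_i)$ and $0\le\psi_i\le K/n$.

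The law of $v_i$ dominates $\varepsilon$ times Lebesgue measure on $(0,1)$. Therefore

$$\|\Phi-\Phi_i\|^2\le2\int_0^1\|\partial_{v_i}\Phi\|^2\,dv_i+\frac2{n^2}\le\frac2\varepsilon\,\mathbb E_{v_i}\|\partial_{v_i}\Phi\|^2+\frac2{n^2}.$$

Apply Efron–Stein to the independent pairs $(y_i,v_i)$ and use (11). Adding the rounding variance from Lemma B.1 gives

$$V\le\frac{640\Lambda^2}{\varepsilon^4K}+\frac2n+\frac1K\le\frac{650\Lambda^2}{\varepsilon^4K}.\qquad∎$$

### B.6 Proof of Corollary 5.2 (Beyond the Threshold)

Let $S_1$ be the output of Theorem 5.1 with budget $(1-t)K$. Add an independent uniform $tK$-subset of an optimal $K$-set, and pad the union to size $K$.

For each candidate, its best representative in the optimal set is added with probability $t$. Taking the benchmark size in Theorem 5.1 to be $K$, we get

$$\mathbb EF(S)\ge tF_K^\star+(1-t)\,\mathbb EF(S_1)\ge\big(1-(1-t)e^{t-1}\big)F^\star_K-11\varepsilon .$$

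The coefficient of $F_K^\star$ equals $1-1/e+\gamma$.

The candidates outside $S_1$ contribute a vector of norm at most $t$ to $\hat g$. Those in $S_1$ contribute a vector with trace covariance at most $650\Lambda^2/(\varepsilon^4K)$. The triangle inequality in $L^2$ gives the first bound on $\sqrt V$. The second follows from

$$e\gamma=\sum_{k\ge2}\frac{(k-1)t^k}{k!}\ge\frac{t^2}2.\qquad∎$$
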